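\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*),itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}_\sigma}
\newcommand{\sigmoidattn}{\mathrm{SigmoidAttn}}
\newcommand{\stk}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}

\title{One Frozen Sigmoid Transformer Is a Universal Approximator:\\ Two Loops Suffice, and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers with sigmoid attention approximate every continuous permutation-equivariant map in $L^p$. The proof by Ramapuram et al.\ uses four heads and four hidden neurons per block, and builds a new network for each target and each accuracy. We show that the network can be chosen before the target. For every token dimension $d\ge2$ there is one network $B$, with one head of size one and one hidden neuron per block, such that every such map of the unit cube to itself is approximated by adding an integer $k$ to the first input channel and then iterating $B$. The same weights serve all sequence lengths, and no channel, token or positional encoding is added. The shift is itself the $k$-th iterate of a fixed layer, so the approximant consists of two frozen loops. We prove that one loop never suffices, even with fixed networks before and after it. For targets of H\"older smoothness $s$ on $n$ tokens, both the bit length of $k$ and the number of iterations are $O(\varepsilon^{-nd/s})$, with one extra logarithm in the latter when $d=2$. We give lower bounds of order $\varepsilon^{-nd/s}$ for both quantities.
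\end{abstract}

\section{Introduction}

Attention is the only part of a transformer through which tokens communicate, so any change to it raises the question of what the architecture can still represent. Ramapuram et al.~\cite{ramapuram} answer this question for $\sigmoidattn$, in which an element-wise sigmoid takes the place of the softmax. Adapting the argument of Yun et al.~\cite{yun}, they establish the \emph{Universal Approximation Property} (UAP) in $L^p$ for blocks with four heads of size one and four hidden neurons \cite[Thm.~3.1]{ramapuram}.

In that theorem the target is chosen first and the network second. As the error decreases, the weights grow in number and in magnitude. Work on looped and prompted transformers ties or freezes the weights, but provides extra channels or extra tokens in which to store the target (Section~\ref{sec:related}). The architecture of \cite{ramapuram} has no such space, since the input fills the whole residual stream. We show that its weights can be frozen nonetheless, and we determine how many loops this takes. \textbf{The paper makes three contributions:}
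\begin{enumerate}[leftmargin=*]
\item We prove UAP with two frozen loops, using one head and one neuron per block. Only the two loop counts depend on the target (Section~\ref{sec:uap}).
\item We prove that UAP fails with one frozen loop, whatever the size of the blocks (Section~\ref{sec:one}).
\item We bound both loop counts, from above and from below, for every degree of H\"older smoothness (Section~\ref{sec:rates}).
\end{enumerate}

\section{Looped Sigmoid Attention}

An input $X\in\R^{n\times d}$ has $n$ tokens as its rows, and we write $N=nd$. A head of dimension $d_v$ computes
\[
\sigmoidattn(X)=\sigma\!\left(XW_q(XW_k)^T/\sqrt{d_{qk}}\right)XW_v,
\qquad \sigma(u)=(1+e^{-(u+b)})^{-1},
\]
where $W_v\in\R^{d\times d_v}$ and $b\in\R$ is a hyper-parameter. A block consists of an attention layer and a token-wise feed-forward (FFN) layer, both residual:
\[
X\mapsto X+[\sigmoidattn_1(X),\dots,\sigmoidattn_h(X)]W_o,
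\qquad z\mapsto z+W_2(W_1z+\beta_1)_++\beta_2 .
\]
Here $z\in\R^d$ is a token, $W_1\in\R^{r\times d}$, and $t_+=\max(t,0)$. As in \cite{ramapuram}, $\T^{h,d_v,r}$ is the class of finite compositions of such blocks. Either layer of a block can be switched off by setting its output weights to zero. Errors are measured by $\|g\|_{L^p(\Omega)}=(\int_\Omega\|g(X)\|_p^p\,dX)^{1/p}$.

A \emph{loop} is an iterate $G^k=G\circ\dots\circ G$ of a fixed network $G$. One of our two loops iterates the one-neuron layer
\[
A:\ z\mapsto z+e_1 ,
\]
so $A^k$ adds the integer $k$ to the first channel of every token.

\section{Theoretical Properties of Frozen Sigmoid Transformers}

We first show that two loops give UAP, then that one does not, and finally how long the loops have to be.

\subsection{Is a Single Frozen Transformer a Universal Approximator?}
\label{sec:uap}

The following theorem exchanges the quantifiers in UAP. The network is fixed once a range for the inputs and outputs is known.

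\begin{theorem}[UAP with frozen weights]
\label{thm:main}
Let $d\ge2$, and let $I$ be a compact interval with distinct integer endpoints. There is a network $B\in\T^{1,1,1}$, with rational weights depending only on $d$ and $I$, that has the following property. Let $n\ge1$, $b\in\R$, $1\le p<\infty$ and $\varepsilon>0$. Let $\Omega\subset I^{n\times d}$ be compact and permutation-invariant, and let $f:\Omega\to I^{n\times d}$ be continuous and permutation-equivariant. Then there are positive integers $k$ and $l_0$ such that
\[
\|f-B^l\circ A^k\|_{L^p(\Omega)}\le\varepsilon\qquad\text{for all } l\ge l_0 .
\]
\end{theorem}

Every continuous target on a compact domain fits in some $I$, and $B^l\circ A^k\in\T^{1,1,1}\subset\T^{4,1,4}$. For $d\ge2$, Theorem~\ref{thm:main} therefore contains \cite[Thm.~3.1]{ramapuram}. It also removes the query and key shifts used there. For $d=1$ we obtain UAP for $\T^{1,1,1}$ with target-dependent weights (Proposition~\ref{prop:scalar}). The proof is in Appendix~\ref{app:uap}, and we describe its three main ideas here.

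\paragraph{The program shares a channel with the data:} The base-$4$ digits of $k$ spell out a program, and the input occupies the less significant digits of the same number. The first iterations of $B$ contract this number until the program is a stack resting on the input. From then on, $B$ acts as an interpreter. Each channel serves as a stack whose bottom is a real number, so working memory is available without erasing any input.

\paragraph{Attention can be made conditional:} A looped network applies its attention layers at every iteration, which would normally corrupt the stacks. We use two attention layers that are inverses of each other and place a token-wise map between them. They cancel exactly unless the tokens raise a flag. When the flag is raised, they write a sum over the sequence underneath the program. One such sum is a contextual mapping in the sense of \cite{yun}.

\paragraph{The computation stops at its output:} The cube $I^{n\times d}$ is the halting region of the interpreter and consists of fixed points of $B$. No read-out layer is needed, and further iterations do no harm.

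\medskip
Both attention layers of $B$ have $W_q=W_k=0$. The proof uses only that all attention weights then equal one number $\gamma\in(0,1]$. Here $\gamma=\sigma(0)$, which covers the choice $b=-\log n$ recommended in \cite{ramapuram}. Taking $\gamma=1/n$ shows that the same weights also work with softmax attention.

\subsection{Can One Loop Suffice?}
\label{sec:one}

One might hope to drop the shift and let a single network run through all approximants in turn. This is impossible in the architecture of \cite{ramapuram}.

\begin{theorem}[One loop is not universal]
\label{thm:one}
Let $n,d,h,d_v,r\ge1$, $1\le p<\infty$ and $\Omega=[0,1]^{n\times d}$. For any $G_{\rm in},G,G_{\rm out}\in\T^{h,d_v,r}$, with arbitrary real weights, there is a continuous permutation-equivariant $f:\Omega\to\Omega$ such that
\[
\inf_{k\ge0}\|f-G_{\rm out}\circ G^k\circ G_{\rm in}\|_{L^p(\Omega)}>0 .
\]
\end{theorem}

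The proof is in Appendix~\ref{app:one}. Counting gives no obstruction here, because the space of targets is separable. The obstruction is geometric. A universal loop cannot lose a dimension of its input, so each iterate covers an open set of states. It must later return to such a set. This ties the outputs at different inputs to each other for all later times, and some target violates the resulting relation.

\subsection{Complexity of the Two Loops}
\label{sec:rates}

Write $s=\rho+\alpha$ with an integer $\rho\ge0$ and $0<\alpha\le1$. Let $\mathcal H^s$ be the set of permutation-equivariant maps of $[0,1]^{n\times d}$ to itself whose entries have all partial derivatives of order at most $\rho$ bounded by $1$, and all those of order $\rho$ $\alpha$-H\"older with constant $1$. The constants below may depend on $n,d,s,p,b$, but not on $f$ or $\varepsilon$.

\begin{theorem}[Loop counts]
\label{thm:rates}
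Let $d\ge2$, let $\varepsilon>0$ be sufficiently small, and put $M=\varepsilon^{-nd/s}$.
\begin{enumerate}
\item The network $B$ of Theorem~\ref{thm:main}, for $I=[0,1]$, approximates every $f\in\mathcal H^s$ to accuracy $\varepsilon$ with
\[
\log k=O(M),\qquad
l_0=\begin{cases}O(M)&d\ge3,\\ O(M\log M)&d=2.\end{cases}
\]
\item Let $A',B'$ be any two networks. If every $f\in\mathcal H^s$ is within $\varepsilon$ of some $(B')^l\circ(A')^k$ with $0\le k<K$ and $0\le l<L$, then $\log(KL)\ge cM$, where $c>0$ is a constant.
\item Fix a piecewise affine network $B'$, such as $B$. If every $f\in\mathcal H^s$ is within $\varepsilon$ of some map $X\mapsto(B')^l(X+\theta\mathbf 1e_1^T)$ with $\theta\in\R$ and $0\le l<L$, then $L\ge c'M$, where $c'>0$ also depends on $B'$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. By (2), no pair of frozen networks needs only $o(M)$ bits in $k$, unless it takes exponentially many iterations. By (3), for $d\ge3$ the iteration count is optimal among piecewise affine networks, even if the shift may be any real number. The network $B$ attains these rates for all $s$ at once.

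The shift $A^k$ is a single layer with bias $k$. By Horner's rule it is also a composition of $O(\log k)$ maps that halve, double or increment the first channel. So for $d\ge3$ and Lipschitz targets the total depth is $O(\varepsilon^{-nd})$, with all weights in a fixed finite set. This is the order of the constructions in \cite{yun,ramapuram}, whose weights are unrestricted.

\section{Related Work}
\label{sec:related}

With target-dependent weights, the theorem of \cite{yun} has been sharpened in several ways. Kajitsuka and Sato~\cite{kajitsuka} need only one softmax head in one layer. Cheng et al.~\cite{cheng} give a criterion for $L^p$ universality that applies to general attention mechanisms for $d\ge2$, without extra channels. Marcotte and Bruna~\cite{marcotte} interpolate finitely many sequences with heads of width one, and residual networks with one neuron per block are studied in \cite{lin,zhou}. For $\alpha$-H\"older targets, He et al.~\cite{he} use $O(\varepsilon^{-nd/\alpha})$ blocks. Siegel et al.~\cite{siegel} reach the uniform norm with $\tilde O(\varepsilon^{-nd/(2\alpha)})$ real parameters and a wider residual stream, and de Feo~\cite{defeo} also approximates derivatives. In all of these results the number of target-dependent parameters is unbounded.

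The closest results concern repeated or frozen networks. Zhang, Lu and Zhao~\cite{zhang} iterate one ReLU network of fixed size between two affine maps, and sharp rates for fixed ReLU recurrences appear in \cite{recurrences}. Xu and Sato~\cite{xu} prove UAP for looped transformers. These constructions enlarge the state and store the target in real parameters. Frozen transformers can also be programmed through extra tokens \cite{giannou,petrov,hsu} or through a wide input embedding \cite{liu}. Cai~\cite{cai} approximates maps of $\R^d$ by arbitrary words in a finite vocabulary of flows. Theorem~\ref{thm:main} adds no state, leaves only two integers free, and holds for all sequence lengths with the same weights. We know of no earlier counterpart of Theorem~\ref{thm:one}.

Several of our tools are classical. The simulation of stacks by piecewise affine maps comes from \cite{moore,koiran,siegelmann}. Selecting a target by a shift goes back at least to Maiorov and Pinkus~\cite{maiorov} in this field, although their activation function is specially built to contain all targets. Digitizing the input to save width is the approach of \cite{park}. Power sums encode multisets in \cite{zaheer}, and uniform attention computes sums in \cite{alberti}. The coding and packing of H\"older balls follow the ideas of \cite{kolmogorov}.

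\section{Conclusion}

Universal approximation with sigmoid attention needs no target-dependent weights. Two frozen loops of blocks with one head and one neuron suffice, with no channel beyond those of the input, and two is the least possible number of loops. On H\"older classes, the integer that selects the target has the shortest possible order of length.

\begin{thebibliography}{99}\small
\bibitem{alberti} S.~Alberti, N.~Dern, L.~Thesing, G.~Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.
\bibitem{cai} Y.~Cai. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. ICML, 2024.
\bibitem{cheng} J.~Cheng, T.~Lin, Z.~Shen, Q.~Li. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS, 2025.
\bibitem{defeo} F.~de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
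\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{giannou} A.~Giannou et al. Looped transformers as programmable computers. ICML, 2023.
\bibitem{he} X.~He, Y.~Jiao, X.~Lu, J.~Z.~Yang. Approximation error upper and lower bounds for H\"older class with transformers. arXiv:2605.07463, 2026.
\bibitem{hsu} A.~Hsu, R.~Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
\bibitem{kajitsuka} T.~Kajitsuka, I.~Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.
\bibitem{koiran} P.~Koiran, M.~Cosnard, M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132, 1994.
\bibitem{kolmogorov} A.~N.~Kolmogorov, V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
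\bibitem{lll} A.~K.~Lenstra, H.~W.~Lenstra, L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{lin} H.~Lin, S.~Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS, 2018.
\bibitem{liu} J.~Liu, A.~Andoni, D.~Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
\bibitem{maiorov} V.~Maiorov, A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.
\bibitem{marcotte} S.~Marcotte, J.~Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
\bibitem{moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.
\bibitem{recurrences} Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
\bibitem{park} S.~Park, C.~Yun, J.~Lee, J.~Shin. Minimum width for universal approximation. ICLR, 2021.
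\bibitem{petrov} A.~Petrov, P.~Torr, A.~Bibi. Prompting a pretrained transformer can be a universal approximator. ICML, 2024.
\bibitem{ramapuram} J.~Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. arXiv:2409.04431, 2024.
\bibitem{siegel} J.~W.~Siegel, S.~Hordan, H.~Lawrence, A.~Syed, N.~Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
\bibitem{siegelmann} H.~Siegelmann, E.~Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{xu} K.~Xu, I.~Sato. On expressive power of looped transformers: Theoretical analysis and enhancement via timestep encoding. ICML, 2025.
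\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~Reddi, S.~Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.
\bibitem{zaheer} M.~Zaheer et al. Deep sets. NeurIPS, 2017.
\bibitem{zhang} S.~Zhang, J.~Lu, H.~Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. ICML, 2023.
\bibitem{zhou} Q.~Zhou, X.~Zhou, X.-S.~Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.
\end{thebibliography}

\appendix

\section{Limitations}

\begin{enumerate}
\item The results assume exact real arithmetic. They say nothing about training or about floating-point implementations.
\item As in \cite{ramapuram}, the error is measured in $L^p$ with $p<\infty$. The approximant can be inaccurate on a set of small measure.
\item We do not settle whether frozen loops are universal for $d=1$.
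\item We do not know whether the logarithm for $d=2$ in Theorem~\ref{thm:rates} is necessary. The lower bound on the number of iterations is proved only for piecewise affine networks.
\end{enumerate}

\section{Universal Approximation Property with Frozen Weights}
\label{app:uap}

It suffices to treat $I=[0,1]$. Conjugating $B$ by the affine map from $I$ to $[0,1]$ keeps it in $\T^{1,1,1}$ and multiplies the shift by the length of $I$, which is an integer. We may also take $\Omega=[0,1]^{n\times d}$. Indeed, extend $f$ by Tietze's theorem to a map $\tilde f$ of the cube to itself, and average $\pi^{-1}\tilde f(\pi X)$ over all row permutations $\pi$. The proof then has three steps:
\begin{enumerate}
\item one network performs one step of a given register machine, and an integer shift loads any word into that machine;
\item one register machine interprets all programs in a small command language;
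\item every target is approximated by some program.
\end{enumerate}

\subsection{Proof of Step (1): Sigmoid Transformers can Run Register Machines}

\subsubsection{Basic Token-Wise Operations}

A \emph{PL function} is a continuous function $\R\to\R$ with finitely many affine pieces, all with rational coefficients. Let $\mathcal M$ be the group of increasing PL bijections. A map of $\R^d$ is \emph{elementary} if it is a composition of one-neuron FFN layers with rational weights. The following maps are elementary.
\begin{itemize}
\item The shear $z_i\leftarrow z_i+u(z_j)$, for $i\ne j$ and a PL function $u$. Indeed, $u$ is a finite sum of ReLUs, which can be added one at a time.
\item The map $z_i\leftarrow\phi(z_i)$ for $\phi\in\mathcal M$. One layer can translate $z_i$, or multiply its slope on one side of a point by any positive rational. Induction on the number of breakpoints gives all of $\mathcal M$.
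\item The clippings $z_i\leftarrow z_i+(-z_i)_+$ and $z_i\leftarrow z_i-(z_i-1)_+$.
\end{itemize}
The next lemma provides case distinctions without a spare channel.

\begin{lemma}
\label{lem:switch}
Let $I_0<\dots<I_\nu$ be disjoint closed intervals with rational endpoints, where $I_\nu$ is a right half-line and the others are bounded. Let $\phi_{j,i}\in\mathcal M$ for $0\le j\le\nu$ and $1\le i\le d$. Some elementary map equals $z\mapsto(\phi_{j,1}(z_1),\dots,\phi_{j,d}(z_d))$ on $I_j\times[0,1]^{d-1}$ for every $j$. On all of $\R^d$, its first output depends only on $z_1$.
\end{lemma}

\begin{proof}
Choose an integer $T\ge1$ such that $[-T,T]$ contains $\phi_{j,i}([0,1])$ for all $j$ and $i\ge2$, contains $\phi_{j,1}(I_j)$ for $j<\nu$, and contains $\min\phi_{\nu,1}(I_\nu)$. Let $u$ be a PL function equal to $4Tj$ on $I_j$.

For each $i\ge2$, add $u(z_1)$ to $z_i$. Next apply to $z_i$ a member of $\mathcal M$ that sends $4Tj+t$ to $4Tj+\phi_{j,i}(t)$ for all $j$ and all $t\in[0,1]$. It exists because the image intervals are disjoint and correctly ordered. Then subtract $u(z_1)$ from $z_i$.

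Now apply to $z_1$ a member of $\mathcal M$ equal to $4Tj+\phi_{j,1}$ on each $I_j$. Let $Z$ be the layer $t\mapsto t-2(t-T)_+$ followed by the layer $t\mapsto t+2(-t-T)_+$. Then $Z(t)=t$ on $[-T,T]$ and $Z(t)=t-4T$ on $[3T,\infty)$. Applying $Z^\nu$ to $z_1$ therefore removes the offset $4Tj$ in every case.
\end{proof}

\subsubsection{One Step of a Register Machine}

\begin{definition}[Register machine]
A register machine has states $0,\dots,Q$ and registers $x_1,\dots,x_d$. One copy runs on each of the $n$ tokens, and superscripts index the copies. In the halting state $0$, nothing changes. Every other state carries one of the following instructions.
\begin{itemize}
\item \textsc{Apply}: set $x_i\leftarrow\phi_i(x_i)$ for prescribed $\phi_1,\dots,\phi_d\in\mathcal M$, and go to a prescribed state.
\item \textsc{Read}$(i)$: go to one of two prescribed states, according as $x_i\le\frac14$ or $x_i\ge\frac34$.
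\item \textsc{Pool}: set $x_1\leftarrow x_1+\gamma\sum_{j=1}^nx_2^{(j)}$, and go to a prescribed state.
\end{itemize}
The start state $Q$ applies $x_1\leftarrow4x_1-3$. A run is \emph{valid} if all registers stay in $[0,1]$, no \textsc{Read} meets a value in $(\frac14,\frac34)$, and at each step either all copies or none execute \textsc{Pool}.
\end{definition}

We represent a copy in state $q$ by the token $z=(4q+x_1,x_2,\dots,x_d)$. In particular, the token of a halted copy is its vector of registers.

\begin{lemma}
\label{lem:step}
For every register machine there is $B\in\T^{1,1,1}$, with rational weights independent of $n$ and $\gamma$, such that:
\begin{enumerate}[label=(\roman*)]
\item along every valid run, $B$ performs one step of all copies;
\item if all tokens lie in $[4Q+3,\infty)\times[0,1]^{d-1}$, then $B$ divides each $z_1-4Q$ by $4$ and fixes the other channels;
\item if all tokens lie in $[0,\infty)\times[0,1]^{d-1}$, so do their images, and the new first channel of each token is at most $z_1/4+C_1$, where $C_1$ depends only on the machine and $n$.
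\end{enumerate}
\end{lemma}

\begin{proof}
For a set $\mathcal S$ of states not containing $Q$, let $u_{\mathcal S}$ be a PL function that equals $2$ on $[4q,4q+3]$ for $q\in\mathcal S$, and vanishes on the other such intervals and on $[4Q,\infty)$. The network has four stages.

\emph{Reading.} Let $\psi$ equal $0$ up to $\frac94$, equal $2$ from $\frac{11}4$ on, and be affine in between. For $i=2,\dots,d$, let $\mathcal S$ be the set of \textsc{Read}$(i)$ states and apply
\[
z_i\leftarrow z_i+u_{\mathcal S}(z_1),\qquad z_1\leftarrow z_1+\psi(z_i),\qquad z_i\leftarrow z_i-u_{\mathcal S}(z_1).
\]
In the situations (i) and (ii), this adds $2$ to $z_1$ if the token executes \textsc{Read}$(i)$ with $x_i\ge\frac34$, and has no other effect.

\emph{Pooling.} Let $S_\pm$ be the attention layer with $W_q=W_k=0$, $W_v=e_2$ and $W_o=\pm e_1^T$. It adds $\pm\gamma\sum_jz_2^{(j)}$ to every $z_1$. Let $\Theta(t)=t+(t-2)_+-(t-3)_+$, which lies in $\mathcal M$, and let $\mathcal S$ be the set of \textsc{Pool} states. Apply, in this order,
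\[
z_2\leftarrow z_2+u_{\mathcal S}(z_1),\quad S_-,\quad z_2\leftarrow\Theta(z_2),\quad S_+,\quad z_2\leftarrow\Theta^{-1}(z_2),\quad z_2\leftarrow z_2-u_{\mathcal S}(z_1).
\]
Together, the four middle maps fix $z_2$ and add $\gamma\sum_j(\Theta(z_2^{(j)})-z_2^{(j)})$ to every $z_1$. If no copy pools, every $z_2^{(j)}$ lies in $[0,1]$ and the sum is zero. If all copies pool, then $z_2^{(j)}=2+x_2^{(j)}$ and the added quantity is $\gamma\sum_jx_2^{(j)}$. By validity $z_1$ remains in $[4q,4q+1]$, so the last shear undoes the first.

\emph{Updating.} Apply Lemma~\ref{lem:switch} with the following intervals:
\begin{itemize}
\item $[4q,4q+\frac14]$ and $[4q+\frac34,4q+1]$ for each \textsc{Read}$(1)$ state $q$;
\item $[4q,4q+1]$ and $[4q+2,4q+3]$ for each other \textsc{Read} state;
\item $[4q,4q+1]$ for each remaining state;
\item the half-line $[4Q+3,\infty)$.
\end{itemize}
On each of them, the required update acts on every channel by a member of $\mathcal M$. For an \textsc{Apply} state $q$ with successor $q'$, it is $z_1\mapsto4q'+\phi_1(z_1-4q)$ and $z_i\mapsto\phi_i(z_i)$. For the other states it is a translation of $z_1$. On the half-line it is $z_1\mapsto4Q+(z_1-4Q)/4$.

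\emph{Clipping.} Clip $z_1$ to $[0,\infty)$ and the other channels to $[0,1]$.

This proves (i) and (ii). For (iii), on any input the first two stages increase $z_1$ by an amount in $[0,2d+n]$. The third stage applies to $z_1$ a continuous function of one variable that has slope $\frac14$ on $[4Q+3,\infty)$. On $[0,\infty)$, such a function is at most $t/4$ plus a constant.
\end{proof}

\subsubsection{Loading a Word by an Integer Shift}

For a binary word $w$, a bit $a$ and $t\in[0,1]$, define $\stk{\emptyset}{t}=t$ and $\stk{aw}{t}=(3a+\stk wt)/4$. We regard $\stk wt\in[0,1]$ as a stack with content $w$ and \emph{bottom} $t$. By induction,
\begin{equation}
\label{eq:stack}
\stk wt=\stk w0+4^{-|w|}t,\qquad 4^{|w|}\stk w0\in\Z .
\end{equation}

\begin{lemma}
\label{lem:load}
Let $\tau=|w|+1$ and $k=4Q+4^\tau\stk{1w}0$. For $X\in[0,1]^{n\times d}$, the $j$-th token of $B^\tau A^k(X)$ represents state $Q$ with registers $\stk{1w}{X_{j,1}},X_{j,2},\dots,X_{j,d}$. For all $l\ge\tau$, the entries of $B^lA^k(X)$ lie in $[0,C_0]$, where $C_0\ge1$ depends only on the machine and $n$.
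\end{lemma}

\begin{proof}
By \eqref{eq:stack}, $X_{j,1}+k=4Q+4^\tau\stk{1w}{X_{j,1}}$. Since $\stk{1w}t\ge\frac34$, Lemma~\ref{lem:step}(ii) applies $\tau$ times in succession, which gives the first claim. The second follows from Lemma~\ref{lem:step}(iii) with $C_0=\max(4Q+1,4C_1/3)$.
\end{proof}

The start state then removes the leading $1$ from the stack.

\subsection{Proof of Step (2): One Register Machine can Interpret All Programs}

A \emph{program} is a finite list of commands. Commands act on a binary work string $W$, initially empty, and on real numbers $t_1,\dots,t_d\in[0,1]$, initially the entries of the token. Integer arguments are written in unary. The commands are as follows.
\begin{itemize}
\item \textsc{Eval}$(K)$: replace $W$ by $K(W)$, where $K$ is a Boolean circuit with $|W|$ inputs.
\item \textsc{Lookup}$(a,T)$: here $T$ is a table of $2^a$ bits. Replace the first $a$ bits of $W$ by the bit of $T$ that they address.
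\item \textsc{In}$(i,m)$: prepend the first $m$ binary digits of $t_i$ to $W$, and replace $t_i$ by the fractional part of $2^mt_i$. This \emph{requires} $\dist(t_i,2^{-m}\Z)\ge2^{-3m}$.
\item \textsc{Out}$(i,m)$: remove the first $m$ bits of $W$, read them as a binary fraction $y\in[0,1)$, and set $t_i\leftarrow y+2^{-m}t_i$.
\item \textsc{Sum}$(\ell)$: set $t_1\leftarrow t_1+\gamma\sum_jt_2^{(j)}$, and then $t_2\leftarrow4^{-\ell}t_2$. This \emph{requires} the new $t_1$ to be at most $1$.
\item \textsc{Stop}: halt with registers $t_1,\dots,t_d$.
\end{itemize}

We write $W$ and the program over a fixed finite alphabet with delimiters and end markers, and encode each symbol by a block of bits of fixed length. Between commands, register $1$ holds $\stk w{t_1}$, where $w$ encodes $W$ followed by the commands not yet executed. Each register $i\ge2$ holds $t_i$. The length of $W$ after each command is determined by the program, and hence so is $|w|$. We always take the argument $\ell$ of \textsc{Sum} to be the value of $|w|$ just \emph{after} that command. This is not circular, since the command is no longer part of $w$ at that time.

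\begin{lemma}
\label{lem:interpreter}
For each $d\ge2$, one register machine executes every program $\Pi$ in a valid run, provided that the stated requirements hold and no \textsc{Lookup} precedes a \textsc{Sum}. The numbers of steps are:
\begin{itemize}
\item $\poly(|K|+|W|)$ for \textsc{Eval};
\item $O(|T|)+\poly(|W|)$ for \textsc{Lookup};
\item $O(\lambda|\Pi|)+\poly(m+|W|)$ for the other commands.
\end{itemize}
Here $\lambda=1$ if $d\ge3$ and $\lambda=1+m+|W|$ if $d=2$, with $m=0$ for \textsc{Sum} and \textsc{Stop}.
\end{lemma}

\begin{proof}
The instruction $x_i\leftarrow(3a+x_i)/4$ pushes the bit $a$. A \textsc{Read} followed by the inverse map pops it, and this \textsc{Read} is valid whatever the bottom is. Two registers thus form the tape of a Turing machine, with the head between the two stack tops. Whenever we use a register as scratch space, we first push a marker on it, and finally pop back through that marker. This restores its previous value exactly. We now describe a finite subroutine for each command.

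\textsc{Eval} is the usual gate-by-gate evaluation on a tape. It visits only $W$, $K$ and scratch cells inserted next to them.

For \textsc{Lookup}, move $W$ to register $2$ and arrange the address on top, with its least significant bit first. Then $T$ is on top of register $1$. Repeatedly pop a bit of $T$ and decrement the address, until the address underflows. Keep the last popped bit in the finite control, discard the rest of $T$ and the address, and reassemble $W$. A decrement uses register $1$ as scratch space and visits only the digits that change. Counting down from $v$ changes $O(v+a+1)$ digits in total, which gives the stated cost.

For \textsc{In} and \textsc{Out}, we first arrange that register $i$ holds just $t_i$, while the pair $(W,m)$ is on top of another register $i'$. For $i\ge2$ this already holds with $i'=1$. For $i=1$ we move the remaining program to register $2$. If $d\ge3$, we park $(W,m)$ on register $i'=3$ beforehand. If $d=2$, we carry the program symbols across $(W,m)$ one at a time, and take $i'=2$. In both cases the cost is $O(\lambda|\Pi|+|W|)$, and we reverse the move at the end. Registers $i$ and $i'$ serve as a tape for the bookkeeping between digits, and we pop register $i$ down to its bottom before handling each digit.

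\textsc{Out} now applies $x_i\leftarrow(a+x_i)/2$ for the $m$ bits $a$, from last to first.

For \textsc{In}, let $\chi\in\mathcal M$ interpolate linearly between the points $(0,0)$, $(\frac38,\frac14)$, $(\frac58,\frac34)$ and $(1,1)$. It preserves each side of $\frac12$. It doubles the distance to $\frac12$ when that distance is at most $\frac18$, and otherwise leaves a distance of at least $\frac14$. Hence $|x-\frac12|\ge2^{-3m}$ implies $\chi^{3m}(x)\notin(\frac14,\frac34)$. To extract one digit, write two runs of $3m$ marks on register $i'$. Pop the first run, applying $\chi$ to $x_i$ once per mark. \textsc{Read} the digit $a$ into the finite control. Pop the second run, applying $\chi^{-1}$ once per mark. Finally set $x_i\leftarrow2x_i-a$ and record $a$. The values tested are the fractional parts of $2^jt_i$ for $0\le j<m$. By the requirement, each is at distance at least $2^{-3m}$ from $\frac12$, so every \textsc{Read} is valid.

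For \textsc{Sum}, delete the $\ell$ marks of its argument one at a time, applying $x_2\leftarrow x_2/4$ for each. If $d\ge3$, park $W$ on register $3$ meanwhile. If $d=2$, move $W$ aside and back for each deletion. The registers then hold $x_1=\stk w{t_1}$ with $|w|=\ell$, and $x_2=4^{-\ell}t_2$. By \eqref{eq:stack}, one \textsc{Pool} instruction gives $x_1=\stk w{t_1+\gamma\sum_jt_2^{(j)}}$.

\textsc{Stop} pops register $1$ through its end marker and enters state $0$.

It remains to check that all copies pool at the same time. Outside \textsc{Lookup}, the data bits affect only which symbols are written and which of two maps is applied. They never affect a head movement or the number of repetitions of a loop. We pad with identity instructions so that each symbol operation, and each of these two-way choices, takes a fixed number of steps. The time at which \textsc{Pool} is reached then depends on the program alone.
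\end{proof}

From now on, $B$ is the network that Lemma~\ref{lem:step} assigns to this machine. It depends only on $d$.

\subsection{Proof of Step (3): Programs can Approximate Every Target}
\label{app:program}

Fix a precision $m\ge1$. Call $X\in[0,1]^{n\times d}$ \emph{good} if every entry is at distance at least $2^{-3m}$ from $2^{-m}\Z$. The remaining inputs have measure at most $2N4^{-m}$. Let $\tilde X$ be $X$ with its entries truncated to $m$ binary digits. Let $\tilde X^{[j]}$ consist of row $j$ of $\tilde X$, followed by the other rows in lexicographic order.

\subsubsection{A Single Sum Gives a Contextual Mapping}

\begin{lemma}
\label{lem:context}
There is a list of $O(1)$ commands, containing one \textsc{Sum} and no \textsc{Lookup}, that meets all requirements on every good input and leaves the digits of $\tilde X^{[j]}$ in the work string of token $j$. Its circuits have size $\poly(m)$. Its work strings and its precisions for \textsc{In} and \textsc{Out} have size $O(m)$. The constants depend only on $n,d,\gamma$.
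\end{lemma}

\begin{proof}
Begin with \textsc{In}$(i,m)$ for $i=1,\dots,d$. Token $j$ then holds an integer label $0\le a_j<2^{dm}$ that encodes row $j$ of $\tilde X$. Put
\[
D=2^{n(dm+1)},\qquad c(a)=\sum_{e=1}^na^eD^{e-1},\qquad S=\sum_{j=1}^nc(a_j).
\]
Each power sum $\sum_ja_j^e$ with $e\le n$ is less than $D$. So these power sums are the base-$D$ digits of $S$, and $S<D^n$.

Let $m'$ be the least integer with $2^{m'}\ge16D^n/\gamma$, and let $m''=2m'+n+2$. Write $v_S=\gamma S/(4D^n)$, so that $v_S\in[0,\frac14)$. Consider the $2^{m'}$ offsets $\xi\in2^{-2m'}\Z\cap[0,2^{-m'})$. For each integer $0\le S<D^n$, at most one offset violates
\begin{equation}
\label{eq:offset}
\dist(\xi+v_S,\,2^{-m'}\Z)\ge2^{-2m'-1}.
\end{equation}
Since $D^n<2^{m'}$, we can fix one $\xi$ that satisfies \eqref{eq:offset} for all such $S$.

Use \textsc{Eval} to prepend the $m''$-digit expansions of $\xi$ and $c(a_j)/(4D^n)$ to the label. Both expansions are exact. Write them to $t_1$ and $t_2$ with \textsc{Out}$(1,m'')$ and \textsc{Out}$(2,m'')$, and execute \textsc{Sum}. Every token now has
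\[
t_1=\xi+v_S+\eta,\qquad 0\le\eta\le(n+1)2^{-m''}\le2^{-2m'-2},
\]
where $\eta$ comes from the old bottoms. Thus $0\le t_1-v_S\le2^{-m'}$ and $t_1<\frac12$. By \eqref{eq:offset}, the distance from $t_1$ to $2^{-m'}\Z$ is at least $2^{-2m'-2}\ge2^{-3m'}$. So \textsc{In}$(1,m')$ is allowed, and it returns a number $\tilde t\in[0,\frac12)$ with $|\tilde t-v_S|\le2^{-m'}$.

Let $\Gamma$ be an integer nearest to $4D^n/\gamma$. Then
\[
|\Gamma\tilde t-S|\le\frac{\tilde t}{2}+\frac{4D^n}\gamma\,2^{-m'}<\frac12 ,
\]
so rounding $\Gamma\tilde t$ recovers $S$. Newton's identities turn the power sums into the coefficients of $\prod_j(y-a_j)$. Its roots, with multiplicities, can be found in polynomial time \cite{lll}. Each token has kept its own label, so one more circuit of size $\poly(m)$ produces $\tilde X^{[j]}$.
\end{proof}

\subsubsection{Completing the Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
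Let $F$ be the first row of $f$. By equivariance, $F(\tilde X^{[j]})=f(\tilde X)_j$. After the commands of Lemma~\ref{lem:context}, use $dm$ tables of length $2^{Nm}$ to look up $m$-digit fractions within $2^{-m}$ of the entries of $F(\tilde X^{[j]})$. An \textsc{Eval} before each \textsc{Lookup} copies the address to the front of $W$, and a last \textsc{Eval} orders the digits. Finish with \textsc{Out}$(i,m)$ for $i=1,\dots,d$, and \textsc{Stop}.

Let $k$ load this program as in Lemma~\ref{lem:load}. By Lemmas~\ref{lem:step} and~\ref{lem:interpreter}, there is an $l_0\ge\tau$ such that, on every good input, all copies have halted after $l_0$ iterations. Let $\omega$ be the modulus of continuity of $f$ in the maximum norm. For $l\ge l_0$, each entry of $B^lA^k(X)-f(X)$ is at most $\omega(2^{-m})+2^{1-m}$ in absolute value if $X$ is good. On the other inputs it is at most $C_0$, by Lemma~\ref{lem:load}. Therefore
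\begin{equation}
\label{eq:error}
\|f-B^l\circ A^k\|_{L^p}\le N\bigl(\omega(2^{-m})+2^{1-m}\bigr)+NC_0\,(2N4^{-m})^{1/p}.
\end{equation}
The constant $C_0$ does not depend on the program, so the right-hand side tends to zero as $m\to\infty$.
\end{proof}

\subsection{Scalar Tokens}

For $d=1$ there is only one stack. The reduction in block size still holds, with weights that depend on the target.

\begin{proposition}
\label{prop:scalar}
For $d=1$, every continuous permutation-equivariant map on a compact permutation-invariant set is an $L^p$ limit of networks in $\T^{1,1,1}$ with one active attention layer.
\end{proposition}

\begin{proof}
Reduce to maps of the unit cube to itself, as above. Divide $[0,1]$ into $m$ equal cells, and shrink them slightly to disjoint closed intervals. Lemma~\ref{lem:switch}, with an unused half-line added, maps cell $a\in\{0,\dots,m-1\}$ into the $\eta$-neighborhood of $(n+1)^a$, for any $\eta>0$. Next apply the attention layer $x_j\mapsto x_j+\theta\sum_ix_i$, with $0<\theta<(n+1)^{-m}$.

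In the limit $\eta=0$, the integer part of an output identifies the cell of its token. Its fractional part, divided by $\theta$ and written in base $n+1$, lists the number of tokens in each cell. So for small $\eta$, outputs that belong to different pairs (cell, list of counts) lie in disjoint closed intervals. By equivariance, each pair determines the corresponding entry of $f$ at the cell centers. A second use of Lemma~\ref{lem:switch} maps each interval arbitrarily close to that value. Clip to $[0,1]$. The error tends to zero as $m\to\infty$ and the total length removed from the cells tends to zero.
\end{proof}

\section{Impossibility of a Single Loop}
\label{app:one}

Every network in $\T^{h,d_v,r}$ is continuous and definable in the real exponential field, which is o-minimal \cite{wilkie}. We use two consequences for a continuous definable map $H:\R^N\to\R^N$.
\begin{enumerate}[label=(O\arabic*)]
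\item $H$ is $C^1$, with locally constant rank, on a dense open set. This follows from $C^1$ cell decomposition \cite[Ch.~7]{dries} and lower semicontinuity of the rank.
\item Every nonempty open set contains an open ball $V$ such that $H^{-1}(V)$ is a finite, possibly empty, disjoint union of open \emph{sheets}, each mapped homeomorphically onto $V$. Indeed, by definable triviality \cite[Ch.~9]{dries}, $\R^N$ splits into finitely many definable sets over each of which $H$ is definably homeomorphic to a product projection. Over a set with nonempty interior, the fiber has dimension at most $0$ and is therefore finite.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $F_k=G^k\circ G_{\rm in}$ and $g_k=G_{\rm out}\circ F_k$. Call a continuous permutation-equivariant map $\Omega\to\Omega$ a \emph{target}, and suppose that every target lies in the $L^p$ closure of $\{g_k\}$. The set of targets has no isolated point, so discarding finitely many $g_k$ preserves this property. Passing to subsequences, we find that
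\begin{equation}
\label{eq:limit}
\text{every target is the almost-everywhere limit of $g_k$ along some sequence $k\to\infty$.}
\end{equation}
We also note that targets can be prescribed locally. Suppose that $X^1,X^2\in\Omega$ each have distinct rows, and that they are not row permutations of each other. For any $Y^1,Y^2\in\Omega$, some target equals $Y^1$ near $X^1$ and $Y^2$ near $X^2$. To build it, take disjoint neighborhoods of all the points $\pi X^i$, and use permuted copies of a bump function to interpolate between $\pi Y^i$ and the matrix with all entries $\frac12$.

\paragraph{No dimension is lost.} Apply \eqref{eq:limit} to the identity, and let $\Omega_0$ be the full-measure set where the convergence holds. For $k'\ge k$, the map $g_{k'}$ factors through $F_k$. Hence every $F_k$ is injective on $\Omega_0$. Suppose that $F_k$ were $C^1$ with constant rank less than $N$ on an open subset of $\Omega$. By the rank theorem it would be independent of one coordinate in some $C^1$ chart, and by Fubini's theorem it would identify two points of $\Omega_0$. So by (O1), each $F_k$ is a local diffeomorphism on a dense open subset of $\Omega$.

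\paragraph{The loop returns to earlier states.} Apply (O2) to $G_{\rm out}$ to get a ball $V_0\subset\Omega$. We construct nonempty open sets $V_0\supset V_1\supset\cdots$ and indices $k_1<k_2<\cdots$. Given $V_{j-1}$, apply \eqref{eq:limit} to a target that is locally equal to a point of $V_{j-1}$. This gives an arbitrarily large $k_j$ for which $g_{k_j}^{-1}(V_{j-1})$ meets the interior of $\Omega$. In that intersection, choose an open ball $U_j$ on which $F_{k_j}$ is a diffeomorphism onto an open set. This image is connected, so it lies in one sheet. Put $V_j=g_{k_j}(U_j)$, which is open.

There are finitely many sheets, so two indices $i<j$ use the same one. Since $V_j\subset V_i$ and $G_{\rm out}$ is injective on that sheet, we have $F_{k_j}(U_j)\subset F_{k_i}(U_i)$. Let $t=k_j-k_i$, and define $\varphi=(F_{k_i}|_{U_i})^{-1}\circ F_{k_j}$ on $U_j$. Then $\varphi$ is a diffeomorphism onto an open subset of $\Omega$, and
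\begin{equation}
\label{eq:return}
F_k(\varphi(X))=F_{k+t}(X)=G^t(F_k(X))\qquad\text{for all } X\in U_j,\ k\ge k_i .
\end{equation}

\paragraph{A return excludes some target.} Suppose first that $\varphi(X)$ is a row permutation $\pi_XX$ for every $X\in U_j$. Equivariance and \eqref{eq:return} give $g_{k+t}(X)=\pi_Xg_k(X)$. Hence $g_{k+n!\,t}=g_k$ on $U_j$ for $k\ge k_i$, and only finitely many restrictions $g_k|_{U_j}$ occur. This contradicts \eqref{eq:limit}, because there are infinitely many constant targets.

Otherwise, the points $X\in U_j$ for which $\varphi(X)$ is not a row permutation of $X$ form a nonempty open set. Choose $X$ in it such that $X$ and $\varphi(X)$ both have distinct rows. Pick $Y^1\in V_0$, and pick $Y^2\in\Omega$ outside the finite set $G_{\rm out}(G^t(G_{\rm out}^{-1}(Y^1)))$. Apply \eqref{eq:limit} to a target equal to $Y^1$ near $X$ and to $Y^2$ near $\varphi(X)$. Since $\varphi^{-1}$ preserves null sets, some $X'\in U_j$ satisfies both $g_k(X')\to Y^1$ and $g_k(\varphi(X'))\to Y^2$ along the resulting sequence. Along a subsequence, $F_k(X')$ stays in one sheet, and so converges to a point $Z\in G_{\rm out}^{-1}(Y^1)$. By \eqref{eq:return} and continuity, $Y^2=G_{\rm out}(G^t(Z))$. This contradicts the choice of $Y^2$.
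\end{proof}

\section{Loop Counts for H\"older Targets}
\label{app:rates}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(1)]
We keep the program of Appendix~\ref{app:program} and shorten its tables. Let $F$ be one entry of the first row of $f$. On each half-open dyadic cube of side $2^{-j}$, take the Taylor polynomial of $F$ of degree $\rho$ at the lowest corner. Express it in the local coordinates $y\in[0,1)^N$ of the cube, and round its coefficients to multiples of $2^{-\lceil js\rceil}$. This defines a piecewise polynomial $P_j$ with $\|F-P_j\|_\infty=O(2^{-js})$. Put $P_{-1}=0$.

On a cube of level $j$, the polynomial $P_j-P_{j-1}$ is $O(2^{-js})$. By equivalence of norms on polynomials of degree at most $\rho$, so are its local coefficients. The local coordinates of the parent cube are $(y+e)/2$ for some $e\in\{0,1\}^N$, so these coefficients are multiples of $2^{-\lceil js\rceil-\rho}$. Each of them therefore takes $O(1)$ bits, and $P_j-P_{j-1}$ is described by $O(1)$ tables of length $2^{Nj}$.

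Take $J=s^{-1}\log_2(1/\varepsilon)+O(1)$ such that $\|F-P_J\|_\infty\le\varepsilon/(2N)$. Since $\omega(u)=O(u^{\min(s,1)})$, we can take $m=O(\log(1/\varepsilon))$ with $m\ge J$ such that the right-hand side of \eqref{eq:error} is at most $\varepsilon/2$.

After the commands of Lemma~\ref{lem:context}, token $i$ looks up, for each $j\le J$, the coefficients on the level-$j$ cube that contains $\tilde X^{[i]}$. The address consists of the first $j$ digits of each entry. A circuit of size $\poly(m)$ then computes $P_J(\tilde X^{[i]})$, clips it to $[0,1]$, and rounds it to an $m$-digit fraction in $[0,1)$. We do this for all $d$ entries and finish as before. The error exceeds the bound \eqref{eq:error} by at most $\varepsilon/2$.

The tables have total length $O(\sum_{j\le J}2^{Nj})=O(M)$. The work string has length $O(m)$, and the circuits have total size $\poly(m)$. The argument of the single \textsc{Sum} is therefore $O(M)$. So the program has length $O(M)$, and $\log k=O(M)$.

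Loading takes $O(M)$ iterations. By Lemma~\ref{lem:interpreter}, the \textsc{Eval} and \textsc{Lookup} commands take $O(M)+\poly(m)=O(M)$ iterations in total. The other $O(1)$ commands take $O(\lambda M)$, where $\lambda=1$ for $d\ge3$ and $\lambda=O(\log M)$ for $d=2$.
\end{proof}

\subsection{Lower Bounds}

Both lower bounds rest on the following lemma. The \emph{pattern} of a map $g$ on inputs $X^1,\dots,X^E$ is the vector in $\{\pm1\}^E$ whose $e$-th entry is $+1$ exactly when $g(X^e)_{1,1}>\frac12$.

\begin{lemma}
\label{lem:patterns}
There is $c>0$ such that the following holds for all small $\varepsilon$. If a family of continuous maps approximates every $f\in\mathcal H^s$ within $\varepsilon$ in $L^p$, then it has at least $\frac12\exp(E/8)$ patterns on some $E\ge cM$ inputs.
\end{lemma}

\begin{proof}
Fix a cube in $[0,1]^N$ whose images under the row permutations are pairwise disjoint. For small $\delta$ it contains $E\ge c_1\delta^{-N}$ disjoint cubes $Z^e+\delta[0,1]^N$. Let $\zeta$ be a smooth function with values in $[0,1]$ and support in $(0,1)^N$, equal to $1$ on $Y=[\frac14,\frac34]^N$. For $v\in\{\pm1\}^E$, let every entry of $f_v(X)$ be
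\[
\frac12+c_2\delta^s\sum_\pi\sum_{e=1}^Ev_e\,\zeta\!\left(\frac{\pi X-Z^e}\delta\right).
\]
This expression is permutation-invariant, so $f_v$ is equivariant. The bumps have disjoint supports, so $f_v\in\mathcal H^s$ for a small constant $c_2>0$.

Let $g_v$ approximate $f_v$ within $\varepsilon$. The $L^1$ error of its $(1,1)$ entry is then at most $\varepsilon$. For $y\in Y$, let $\Delta(v,y)$ be the Hamming distance between $v$ and the pattern of $g_v$ on the inputs $Z^e+\delta y$. Each disagreement means an error of at least $c_2\delta^s$, so
\[
c_2\delta^{s+N}\int_Y\Delta(v,y)\,dy\le\varepsilon .
\]
Take $\delta=C\varepsilon^{1/s}$ with a large constant $C$. Then $E\ge cM$, and the mean of $\Delta(v,y)$ over $y\in Y$ is at most $E/8$ for every $v$. Fix a $y$ for which the mean over $v$ is at most $E/8$. By Markov's inequality, $\Delta(v,y)\le E/4$ for at least half of all $v$. By Hoeffding's inequality, a Hamming ball of radius $E/4$ contains at most $2^E\exp(-E/8)$ points. The claim follows.
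\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(2) and (3)]
In (2) the family has at most $KL$ members, so Lemma~\ref{lem:patterns} gives $KL\ge\frac12\exp(E/8)$.

In (3), let $B'$ be affine on each of $\kappa\ge2$ convex polyhedra that cover $\R^N$. By induction on $l$, for each $X$ the map $\theta\mapsto(B')^l(X+\theta\mathbf 1e_1^T)$ is affine on each of at most $\kappa^l$ intervals that cover $\R$. The set of $\theta$ for which its $(1,1)$ entry exceeds $\frac12$ is thus a union of at most $\kappa^l$ intervals. On $E$ inputs, these sets have at most $2E\kappa^l$ endpoints in total, and so produce at most $4E\kappa^l+1$ patterns. Summing over $l<L$ and applying Lemma~\ref{lem:patterns} gives
\[
L\,(4E\kappa^L+1)\ge\tfrac12\exp(E/8).
\]
For small $\varepsilon$, taking logarithms yields $L\ge c'M$.
\end{proof}

\end{document}
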